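# An Exponential Smoothed Lower Bound for the Horizon-Parametric Simplex Algorithm for Separated Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss's simplex algorithm solves a separated continuous linear program by increasing the time horizon from zero. We construct problems with four integral constraints, five controls, $O(n)$ further rows and columns, and entries in $[-1,1]$, on which this takes at least $2^{n-O(\log n)}$ pivots. The bound holds after every perturbation of all the data by at most a small constant times $n^{-2}$. Thus, unlike the parametric simplex method of linear programming, the algorithm has no polynomial smoothed bound. For problems in Anderson's original form, of growing dimension and under smaller inverse polynomial perturbations, we obtain an exponential bound on the total length of the base-sequences.

## 1. Introduction

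Continuous linear programs were proposed by Bellman [4], and the separated subclass by Anderson [2]. Pullan [10] showed that separated problems with linear data and bounded controls have piecewise constant optimal controls. The first finite exact algorithm is due to Weiss [16], who considered

$$
\begin{aligned}
\text{SCLP}\qquad \max\ & \int_0^T\big((\gamma+(T-t)c)'u(t)+d'x(t)\big)\,dt\\
\text{s.t. }& \int_0^tGu(s)\,ds+Fx(t)\le\alpha+at,\\
& Hu(t)\le b,\qquad x(t),u(t)\ge0,\quad t\in[0,T].
\end{aligned}\tag{1}
$$

The matrices $G,H,F$ have sizes $K\times J$, $I\times J$, $K\times L$. The controls $u$ are bounded and measurable, and a prime denotes transposition. Anderson's form is the case $L=0$.

Weiss describes an optimal solution by a *base-sequence*. This consists of one basis of an associated LP, the Rates-LP, for each time interval on which the controls are constant. His algorithm lets $T$ grow from zero, and pivots whenever the current base-sequence ceases to be optimal. He bounds the number of pivots by $2^{2^{I+J+K+L}}$. Shindin and Weiss [12] remark that algorithms of this type, like the ordinary simplex method, are exponential in the worst case. In the experiments of Shindin, Masin, Weiss and Zadorojniy [11], however, the number of steps is roughly quadratic.

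For LP such a discrepancy has a well known explanation. The exponential examples for the parametric simplex method, such as Murty's [9], need growing dimension, and Spielman and Teng [15] showed that slight noise destroys them. Consider an LP with $D$ variables, $m$ normalized constraints, and Gaussian noise of small standard deviation $\sigma$. For a fixed parametric line of objectives and unit right hand side, the expected number of pivots is $O(\sigma^{-3/2}D^{13/4}\log^{7/4}m)$, by Huiberts, Lee and Zhang [7]. With a random auxiliary objective, Bach and Huiberts [3] obtain $O(\sigma^{-1/2}D^{11/4}\log^{7/4}m)$.

The SCLP algorithm is modeled on this same parametric method. One may therefore hope that its bound can be made polynomial, either for perturbed data or for fixed $K$ and $J$. We show that this is impossible even when both restrictions are imposed together. In particular:

- For $K=4$, $J=5$ and $I=L=O(n)$ we construct a ball of data, of radius proportional to $n^{-2}$, throughout which the algorithm needs $2^{n-O(\log n)}$ pivots. Each base-sequence on the way has only polynomially many intervals.
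- We deduce that under Gaussian noise on all the data the number of pivots can be $\exp\big(\Omega(\sigma^{-1/2}\log^{-1/4}(1/\sigma))\big)$, with high probability.
- For $L=0$ and $I,J,K=O(n)$ we construct a ball of radius $n^{-22}$ throughout which the base-sequences have total length $2^{n-O(\log n)}$.

These bounds concern the standard form of the algorithm, in which the parameter is the horizon.

Our starting point is an observation in [16, Section 6]: a group of intervals may shrink to zero while keeping its shape, and a perturbation does not separate them. We exploit the scale invariance behind this. The problem of draining a fluid system looks the same at every scale, and so does every perturbation of it. Noise therefore commits the same small *relative* error at each scale, and it cannot erase structure that is exponentially small. We arrange for the family of optimal paths to be folded in two at each of $n$ successive scales.

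Several ingredients have precedents. Choosing the value function first, so as to make a prescribed dynamics optimal, is the method of Boldrin and Montrucchio [5]. See Sorger [14] for continuous time, and Majumdar and Mitra [8] for robust chaos in growth models. Our folding argument is the interval version of Smale's horseshoe [13]. Polytopes built on nets of the sphere, which stay nearly round under noise, appear in the polynomial lower bound of [3]. The closest result in spirit is that of Christ and Yannakakis [6], who bound policy iteration from below for all small perturbations of the nonzero data. Here the zero entries of the data are perturbed as well.

Section 2 presents a smooth example which contains the folds. In Section 3 we state the main results, and a Folding Theorem for problems close to the smooth one. This theorem is verified in Section 4. The two SCLP problems are constructed in Section 5, and the iterations are counted in Section 6. Section 7 comments on implementation. Two proofs are deferred to the Appendix.

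## 2. A smooth example

The construction uses a function $\psi$ and constants $R,P,\mu,\delta$, chosen in this order and independently of $n$. The constant $P$ is large, $\mu$ and $\delta$ are small, and $n$ is then sufficiently large. We put

$$\varepsilon=\frac1{Pn},\qquad \beta=\delta\varepsilon^2 .$$

The letter $C$ denotes constants that depend on neither $\delta$ nor $n$. Constants in $O(\cdot)$ may depend on $\delta$. The Euclidean norm is $|\cdot|$.

### 2.1. A fold

Let $\varphi(z)=2\cos 2\pi z$. The following is proved in the Appendix.

**Proposition 1.** *There is a smooth function $\psi(\tau,\zeta)$, with compact support in $(\frac13,\frac23)\times\mathbb R^2$, such that every solution of $d\zeta/d\tau=-\nabla_\zeta\psi$ with $|\zeta(0)|\le40$ satisfies*
$$\big|\zeta(1)-(\varphi(\zeta_1(0)),0)\big|\le\tfrac12 .$$

Fix $R\ge41$ so that $\psi=0$ for $|\zeta|\ge R-1$, and let $\Psi(\tau,\zeta)=\sum_{k=0}^{n-1}\psi(\tau-k,\zeta)$.

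For $y\in\mathbb R^4$ let $\rho$ and $\vartheta\in(-\pi,\pi]$ be the polar coordinates of $(y_1,y_2)$, and let $y_\perp=(y_3,y_4)$. When $\rho>0$, the *coordinates* of the direction of $y$ are

$$\tau=n\vartheta,\qquad \zeta=\frac{y_\perp}{\varepsilon\rho}.$$

The *tube* is the cone $\{\rho>0,\ |\zeta|\le R\}$. It contains the cones
$$\mathcal B_k=\{\rho>0,\ |\tau-k|\le\tfrac18,\ |\zeta|\le40\}.$$

### 2.2. A drainage problem that performs the folds

Fix a smooth function $\Theta$ on $\mathbb R^4\setminus\{0\}$, homogeneous of degree zero. We require that in the region $|y_\perp|\le\rho$ it depends only on $\vartheta$, and equals $\vartheta$ when $|\vartheta|\le2$. Define

$$g=-\frac{\Theta}{n}+\varepsilon^2\Psi(\tau,\zeta),\qquad W(y)=\tfrac12|y|^2(1+2\mu g(y)),$$

where the term with $\Psi$ is zero outside the tube, and

$$f=|\nabla W|,\qquad \nu=\frac{\nabla W}{|\nabla W|},\qquad \tilde f(y)=f(y)+2\delta\frac{|y_\perp|^2}{|y|}.$$

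The functions $f,\tilde f$ are positively homogeneous of degree one. We set $W,f,\tilde f$ equal to zero at the origin.

**Proposition 2.** *The function $\tilde f$ is convex. The first two derivatives of $f$ and $\tilde f$ are bounded by $C$ on $\frac12\le|y|\le2$. Moreover,*
$$0.9|y|\le f\le\tilde f\le1.1|y|,\qquad W\le0.6|y|^2,\qquad \Big|\nu-\frac y{|y|}\Big|\le C\varepsilon,\qquad |D\nu|\le\frac C{|y|}.$$

*Proof.* On $\frac12\le|y|\le2$ we have $|g|\le C\varepsilon$, and $|D^jg|\le C\varepsilon^{2-j}$ for $j=1,2,3$. Since

$$\nabla W=(1+2\mu g)y+\mu|y|^2\nabla g,\tag{2}$$

we get $|\nabla W-y|\le C\varepsilon|y|$ and $|D^2W|\le C$. The displayed bounds follow.

Because $y'\nabla g=0$,
$$f^2=|y|^2\big((1+2\mu g)^2+\mu^2|y|^2|\nabla g|^2\big).$$
The second derivatives of $|\nabla g|^2$ are bounded by $C(|D^2g|^2+|Dg||D^3g|)\le C$. Hence $f-|y|$ and $\tilde f-|y|$ have their first two derivatives bounded by $C(\mu+\delta)$, with $C$ independent of $\mu\le\frac12$.

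At a unit vector $y$ the Hessian of $\tilde f$ annihilates $y$, by homogeneity. On the orthogonal complement of $y$ it is within $C(\mu+\delta)$ of the identity. For small $\mu,\delta$ it is thus positive semidefinite. So $\tilde f$ is convex on segments that avoid the origin, and by continuity on all segments. ∎

A *nominal path* is a solution of $\dot{\bar y}=-\nu(\bar y)$. Along it $|\bar y|$ decreases at a rate between $\frac12$ and $1$, and $W(\bar y)$ decreases at rate $f(\bar y)$. The nominal path from $y$ therefore reaches zero within time $2|y|$, and

$$\int f(\bar y(t))\,dt=W(y).\tag{3}$$

No path of speed at most one decreases $W$ faster than $f$. Thus nominal paths minimize $\int f$ among such paths from $y$ to zero.

To follow their direction, change time by $ds=\mu\,dt/f$, so that $d\bar y/ds=-\nabla W/\mu$. We have

$$|\nabla\tau|^2=\frac1{(P\varepsilon\rho)^2},\qquad \nabla\tau'\nabla\zeta_i=0,\qquad \nabla\zeta_i'\nabla\zeta_j=\frac{\mathbf 1_{i=j}+\varepsilon^2\zeta_i\zeta_j}{(\varepsilon\rho)^2},$$

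and $|y|^2=\rho^2(1+\varepsilon^2|\zeta|^2)$. In the region $|y_\perp|\le\rho$, formula (2) now gives

$$
\begin{aligned}
d\log|\bar y|/ds&=-(1/\mu+2g),\\
d\zeta/ds&=-(1+\varepsilon^2|\zeta|^2)(\mathrm{Id}+\varepsilon^2\zeta\zeta')\nabla_\zeta\Psi,\\
d\tau/ds&=(1+\varepsilon^2|\zeta|^2)(1-P^{-2}\partial_\tau\Psi)\qquad\text{for }|\vartheta|\le2 .
\end{aligned}\tag{4}
$$

In particular $\zeta$ is constant where $|\zeta|\ge R-1$. A nominal path that starts in the tube thus remains there until it reaches zero.

For $y\in\mathcal B_k$ with $0\le k<n$, consider the solution of $d\zeta/d\tau=-\nabla_\zeta\Psi$ through the coordinates of $y$. Let $\Gamma(y)$ be its graph over $[\tau(y),k+1]$. Put $\lambda=\frac12e^{-3/\mu}$.

**Proposition 3.** *There is a continuous function $\Delta_k$ on $\mathcal B_k$, with $\frac12|y|\le\Delta_k(y)\le2|y|$, such that the nominal path from $y$ has the following properties.*

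*(i) For $0\le t\le\Delta_k(y)$ we have $2\lambda|y|\le|\bar y(t)|\le|y|$, and the coordinates of $\bar y(t)$ are within $\frac1{40}$ of $\Gamma(y)$.*

*(ii) At $t=\Delta_k(y)$ they are within $\frac1{40}$ of the right endpoint of $\Gamma(y)$.*

*Proof.* Let $\Delta_k(y)$ be the time at which $s=k+1-\tau(y)$. This value of $s$ lies in $[\frac78,\frac98]$. By (4), $\log|\bar y|$ decreases in $s$ at a rate between $1$ and $2/\mu$. So the final norm lies between $2\lambda|y|$ and $|y|/2$, which also gives the lower bound on $\Delta_k$.

Since $\varepsilon\le1/P$, the right hand sides of the last two equations in (4) differ in the tube from $-\nabla_\zeta\Psi$ and $1$ by at most $CP^{-2}$. Here $C$ depends only on $\psi$ and $R$. Gronwall's inequality gives the claims on the coordinates when $P$ is large. We also take $P\ge320$. ∎

## 3. Theory

### 3.1. Main results

The bases of the Rates-LP are the bases of the matrix
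$$\begin{bmatrix}G&F&\mathrm{Id}&0\\ H&0&0&\mathrm{Id}\end{bmatrix}.$$
Each basis determines values of the controls and of the slopes of the states.

**Definition 1.** A *parametric solution* on $[0,T_{\rm goal}]$ is a division of this set of horizons into finitely many closed *ranges*. Each range has a sequence of distinct bases, and non-negative interval lengths that are affine in $T$, which give an optimal solution for every $T$ in the range. The solutions of neighboring ranges agree at their common endpoint.

A run of the algorithm that reaches $T_{\rm goal}$ produces a parametric solution, with one pivot between any two consecutive ranges. Indeed, the bases in a sequence are distinct by [16, Corollary 4], and the lengths are affine by [16, Theorem 5]. A pivot deletes and inserts only intervals whose length at that horizon is zero. We do not count the pivots inside subproblems.

Weiss works under two assumptions [16, Assumptions 1 and 2]. His *feasibility assumption* holds whenever the two LPs

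$$\max\{\gamma'u: Hu\le b,\ u\ge0\},\qquad \min\{\alpha'p:F'p\ge d,\ p\ge0\}$$

have optimal solutions $u^0,p^0$ for which the systems

$$[\mathrm{Id}\ \ F]\,\dot x=a-Gu^0,\qquad [-\mathrm{Id}\ \ H']\,\dot q=c-G'p^0\tag{5}$$

have non-negative solutions. This follows from complementary slackness, since these two LPs are the duals of his Boundary-LPs. His *non-degeneracy assumption* requires $(a,b)$ and $(c,d)$ to avoid finitely many proper subspaces, which are determined by $G,H,F$.

An *$\eta$-perturbation* changes every entry of $G,H,F,a,b,c,d,\alpha,\gamma$ by at most $\eta$.

**Theorem 1 (Fixed dimension).** *There is $\kappa>0$ such that for every large $n$ there is an SCLP with $K=4$, $J=5$, $I=L=O(n)$ and entries in $[-1,1]$, every $\kappa n^{-2}$-perturbation of which has these properties:*

*(i) The feasibility assumption holds.*

*(ii) Every parametric solution on $[0,2002]$ has at least $\kappa2^n/n^{10}$ ranges, each with $O(n^9)$ intervals.*

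**Corollary 1 (Gaussian noise).** *For every small $\sigma>0$ there is an SCLP with $K=4$, $J=5$, $I=L=O(\sigma^{-1/2})$ and entries in $[-1,1]$, for which the following holds. Add independent $N(0,\sigma^2)$ noise to every entry. Then with probability at least $1-\sigma$ both of Weiss's assumptions hold, and the algorithm cannot reach $T=2002$ in fewer than*
$$\exp\big(\Omega(\sigma^{-1/2}\log^{-1/4}(1/\sigma))\big)$$
*pivots.*

*Proof.* Take the largest $n$ with $\kappa n^{-2}\ge2\sigma\sqrt{\log(1/\sigma)}$. Each of the $O(n)$ entries moves by more than $\kappa n^{-2}$ with probability at most $2\sigma^2$. Non-degeneracy holds almost surely. Now apply Theorem 1. ∎

**Theorem 2 (Anderson's form).** *For every large $n$ there is an SCLP with $L=0$, $I,J,K=O(n)$ and entries in $[-1,1]$, every $n^{-22}$-perturbation of which has these properties:*

*(i) The feasibility assumption holds.*

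*(ii) In every parametric solution on $[0,2002]$, the lengths of the base-sequences add up to at least $2^n/(5n)$.*

The algorithm computes all the interval lengths in each iteration, so Theorem 2 bounds its running time. Both theorems are proved in Sections 5 and 6.

### 3.2. Drainage problems

Both SCLPs, and all their perturbations, will reduce to the form

$$
\begin{aligned}
\min\ &\int_0^T\ell(\xi(t))\,dt+\pi'\xi(T)-\Lambda\int_0^T(T-T_0-t)\,w(t)\,dt\\
\text{s.t. }&\xi(0)=\alpha,\qquad \xi(t)\in\mathcal X,\qquad(\dot\xi(t),w(t))\in\mathcal V .
\end{aligned}\tag{6}
$$

Here $\mathcal X\subseteq\mathbb R^K$ is a closed convex cone, and $\ell$ is continuous, convex and positively homogeneous on $\mathcal X$. The set $\mathcal V\subset\mathbb R^K\times[0,\infty)$ is bounded. We are also given a norm $\|\cdot\|$ and a $4\times K$ matrix $A$ with $|A\xi|\le\|\xi\|$. We write

$$y=A\xi,\qquad v=-A\dot\xi .$$

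The following assumptions say that, seen through $A$, problem (6) is close to the smooth example. The role of $w$ is to convert a change in $T$ into a displacement of $y_3$ near time zero. The unit vectors of $\mathbb R^4$ are $e_1,\dots,e_4$.

**Assumption A (Costs).** On $\mathcal X$ we have $\frac12\|\xi\|\le\ell(\xi)\le3\|\xi\|$ and $\ell(\xi)\ge(1-\beta)\tilde f(A\xi)$. For every $y$ in the tube there is $\xi\in\mathcal X$ with $A\xi=y$ and $\ell(\xi)\le(1+\beta)\tilde f(y)$.

**Assumption B (Velocities).**

(i) If $(\dot\xi,w)\in\mathcal V$, then $(\dot\xi,0)\in\mathcal V$, and
$$|v|^2\le1+\beta+\delta|v_\perp|^2,\qquad w\le1+\delta,\qquad v_3\le1+\delta-\tfrac32w .$$
In particular $|v|\le\frac32$.

(ii) If $|A\dot\xi|\le1-\beta$ and $\|\dot\xi\|\le n^8/2$, then $(\dot\xi,0)\in\mathcal V$.

(iii) There is $\xi^*\in\mathcal X$ with $\|\xi^*\|\le1$ and $(\xi^*,1-\delta)\in\mathcal V$.

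**Assumption C (Boundary data).** We have $\frac12\le\beta\Lambda\le2$ and $|T_0-2000|\le1$. The initial state satisfies $\alpha\in\mathcal X$, $\|\alpha\|\le2$ and $|A\alpha-e_1+4\varepsilon e_3|\le\varepsilon/10$. Every feasible path with $T\le2002$ has $|\pi'\xi(T)|\le1$.

**Definition 2.** For $0\le k<n$ let $\vartheta_k=(k+\frac14)/n$ and $E_k(y)=y_2\cos\vartheta_k-y_1\sin\vartheta_k$. The *itinerary* of a path lists, for each $k$, the sign of $y_3$ at the first time at which $E_k(y)=0$.

**Theorem 3 (Folding Theorem).** *Let Assumptions A, B, C hold. For each $T\in[T_0,T_0+16\varepsilon]$ let an optimal solution of (6) be given, such that $y_T(t)$ is continuous in $(T,t)$. Then every sequence in $\{-,+\}^n$ is the itinerary of some $y_T$.*

## 4. Verification of the Folding Theorem

We first locate the beginning and the end of the drainage. We then show that an optimal path follows a nominal path at each scale, with an error that does not accumulate. In Sections 4.1 and 4.2 we fix $T$ and an optimal solution, and put $t^*=T-T_0\in[0,16\varepsilon]$ and $t_0=t^*+\varepsilon$.

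### 4.1. The beginning and the end

**Proposition 4.**

*(i) We have $w=0$ almost everywhere after $t^*$, and $\int_0^T\|\xi\|\,dt\le1100$.*

*(ii) We have $y(t)\in\mathcal B_0$ for $t\le t_0$. If $t^*=0$ then $\zeta_1(y(t_0))\le-1$. If $t^*=16\varepsilon$ then $\zeta_1(y(t_0))\ge1$.*

*(iii) We have $\xi(t)=0$ for $170\le t\le1430$.*

*Proof.* (i) After $t^*$ the control $w$ has a positive cost. By B(i) it can be set to zero without changing $\xi$, so it vanishes there.

By B(ii) we may move straight from a state $\xi$ to zero, or from zero to $\xi$, with $\|\dot\xi\|=\frac12$. This takes time $2\|\xi\|$ and costs at most $3\|\xi\|^2$.

Compare the optimal solution with the one that uses $(\xi^*,1-\delta)$ until $t^*$, moves straight to zero, and stays there. The latter has $\|\xi\|\le3$ throughout, and $\int\ell\le9+27$. Optimality and Assumption C give

$$\int_0^T\ell(\xi)\,dt+\Lambda\int_0^{t^*}(t^*-t)(1+\delta-w)\,dt\le37+\Lambda\delta t^{*2}\le549 .\tag{7}$$

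Both integrands are non-negative, and (i) follows.

(ii) For $t\le t_0\le17\varepsilon$ we have $|y(t)-e_1|\le39\varepsilon$. Hence $|\zeta|\le40$ and $|\tau|\le40/P\le\frac18$. If $t^*=0$, then $y_3(t_0)\le(-3.9+2)\varepsilon$.

Let $t^*=16\varepsilon$. The second integral in (7) is at most $1098\beta$. Splitting $[0,t^*]$ at $t^*-\sqrt\beta$ gives
$$\int_0^{t^*}(1+\delta-w)\,dt\le1100\sqrt\delta\,\varepsilon .$$
By B(i), $\dot y_3=-v_3\ge\frac12-\frac32(1+\delta-w)$. For small $\delta$, therefore, $y_3$ grows by at least $7.5\varepsilon$ up to time $t^*$. So $y_3(t_0)\ge(-4.1+7.5-2)\varepsilon$. As $|\rho-1|\le39\varepsilon$, both claims follow.

(iii) For $630\le r\le799$ let $Z(r)=\int_{800-r}^{800+r}\|\xi\|\,dt$, so that
$$\dot Z(r)=\|\xi(800-r)\|+\|\xi(800+r)\| .$$
If $\dot Z\le r$, we may replace the path on this window by one that moves straight to zero, waits, and moves straight out. Optimality then gives $Z\le6\dot Z^2$. If $\dot Z>r$, the same inequality follows from $Z\le1100$.

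Suppose $Z(630)>0$. Then $\sqrt Z$ grows at rate at least $1/\sqrt{24}$, so $Z(799)\ge169^2/24>1100$. This contradicts (i). ∎

### 4.2. Following the nominal path

For $t^*\le t\le1430$ let $\Phi(t)=\int_t^{1430}\ell(\xi)$. Call a time $s\in[t^*,170)$ *fresh* if $y(s)$ is in the tube and $\|\xi(s)\|\le n^2|y(s)|$. At a fresh time we can restart the comparison with the smooth example, at the current scale.

**Proposition 5.** *If $s$ is fresh and $s\le t\le1430$, then*
$$\int_s^{1430}|y|\,|v-\nu(y)|^2\le C\beta|y(s)|^2,\qquad \Phi(t)\le W(y(t))+C\beta|y(s)|^2 .$$
*The integrand is taken to be zero where $y=0$.*

*Proof.* We first bound $\Phi(s)$ by constructing a competing path. Let $\bar y$ be the nominal path from $y(s)$. Sample it at the times
$$s_0=0,\qquad s_{j+1}=s_j+n^{-5}|\bar y(s_j)| .$$
The points $y^j=\bar y(s_j)$ lie in the tube and tend to zero geometrically. Let $\xi^0=\xi(s)$. For $j\ge1$ let $\xi^j$ be the state that Assumption A provides for $y^j$, so that $\|\xi^j\|\le3|y^j|$.

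Move linearly from $\xi^j$ to $\xi^{j+1}$ in time $(s_{j+1}-s_j)/(1-\beta)$. Then $|A\dot\xi|\le1-\beta$ and $\|\dot\xi\|\le(n^2+3)n^5$, so this is feasible by B(ii). The path reaches zero by time $s+3|y(s)|$. This is less than $1430$, because $|y(s)|\le2(170-s)$.

The first segment costs at most $6n^{-3}|y(s)|^2\le\beta|y(s)|^2$. In the tube $\tilde f\le(1+C\beta)f$. Since $\ell$ is convex and $f$ is Lipschitz, each later segment costs at most $(1+C\beta)\int_{s_j}^{s_{j+1}}f(\bar y)$. By (3) and optimality on $[s,1430]$,

$$\Phi(s)\le W(y(s))+C\beta|y(s)|^2\le|y(s)|^2 .\tag{8}$$

Next we bound the running cost from below. By Proposition 2,
$$|v_\perp|\le|v-\nu|+|y_\perp|/|y|+C\varepsilon .$$
Together with B(i) this gives
$$1-\nu'v=\tfrac12|v-\nu|^2+\tfrac12(1-|v|^2)\ge\big(\tfrac12-\tfrac32\delta\big)|v-\nu|^2-\tfrac32\delta\frac{|y_\perp|^2}{|y|^2}-C\beta .$$
By Assumption A,
$$\ell(\xi)-\nabla W(y)'v\ge f(y)(1-\nu'v)+2\delta\frac{|y_\perp|^2}{|y|}-\beta\tilde f(y).$$
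As $0.9|y|\le f\le1.1|y|$, there is a constant $C$ for which

$$e:=\ell(\xi)-\nabla W(y)'v+C\beta|y|\ \ge\ \tfrac13|y|\,|v-\nu|^2 .\tag{9}$$

Now $W$ is continuously differentiable and $y(1430)=0$, so $\int_t^{1430}\nabla W(y)'v=W(y(t))$. Also $|y|\le2\ell(\xi)$. Hence (8) gives $\int_s^{1430}e\le C\beta|y(s)|^2$. The first claim follows from (9). The second follows from
$$\Phi(t)-W(y(t))\le\int_t^{1430}e\le\int_s^{1430}e .$$
∎

Define recursively $t_{k+1}=t_k+\Delta_k(y(t_k))$.

**Proposition 6.** *For $0\le k<n$ we have $y(t_k)\in\mathcal B_k$. For $t_k\le t\le t_{k+1}$ the coordinates of $y(t)$ are within $\frac1{20}$ of $\Gamma(y(t_k))$. At $t_{k+1}$ they are within $\frac1{20}$ of its right endpoint.*

*Proof.* Write $r=|y(t_k)|$. Our induction hypothesis is that $t_k<170$, that $y(t_k)\in\mathcal B_k$, and that some fresh time $s\le t_k$ has $|y(s)|\le2r/\lambda$.

For $k=0$, Proposition 4(i) gives a time $s\in[t^*,t_0]$ with $\|\xi(s)\|\le1100/\varepsilon$. By Proposition 4(ii) and its proof, $y(s)$ and $y(t_0)$ lie in $\mathcal B_0$ and are close to $e_1$. So the hypothesis holds for large $n$.

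Assume it for $k$. Proposition 5 gives

$$\int_{t_k}^{1430}|y|\,|v-\nu(y)|^2\le C\beta r^2,\qquad\Phi(t_k)\le r^2 .\tag{10}$$

The interval $[t_k,t_{k+1}]$ has length between $r/2$ and $2r$. It ends before $1430$, since $r\le2(170-t_k)$.

Let $\bar y$ be the nominal path with $\bar y(t_k)=y(t_k)$. As long as $|y-\bar y|\le\lambda r$, Propositions 2 and 3 give $|y|\ge\lambda r$ and $|\nu(y)-\nu(\bar y)|\le C|y-\bar y|/r$. By (10) and the Cauchy–Schwarz inequality,
$$|y(t)-\bar y(t)|\le C\sqrt\beta\,r+\frac Cr\int_{t_k}^t|y-\bar y| .$$
Gronwall's inequality yields $|y-\bar y|\le C\sqrt\delta\,\varepsilon r$. This is less than $\lambda r$, so the estimate holds on all of $[t_k,t_{k+1}]$.

Near $\bar y$ the coordinates $\tau,\zeta$ have gradients at most $C/(\varepsilon r)$. The coordinates of $y$ and $\bar y$ therefore differ by at most $C\sqrt\delta$, which is below $\frac1{40}$ for small $\delta$. Proposition 3 now gives the claims for $k$, and Proposition 1 gives $y(t_{k+1})\in\mathcal B_{k+1}$.

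It remains to renew the rest of the hypothesis. On $[t_k,t_{k+1}]$ the path lies in the tube and $\lambda r\le|y|\le2r$. In particular $t_{k+1}<170$. By (10) some time $s$ in this interval has $\ell(\xi(s))\le2r$. Then
$$\|\xi(s)\|\le4r\le n^2|y(s)|,\qquad |y(s)|\le2|y(t_{k+1})|/\lambda ,$$
as required. None of the constants depends on $k$. ∎

### 4.3. Counting the itineraries

*Proof of Theorem 3.* Let $z_k(T)=\zeta_1(y_T(t_k))$. By induction on $k$, both $t_k$ and $z_k$ are continuous in $T$. Propositions 1 and 6 give

$$|z_{k+1}-\varphi(z_k)|<1 .\tag{11}$$

Fix signs $\chi_0,\dots,\chi_{n-1}$. We construct nested compact intervals of horizons $\mathcal I_k$ with $z_k(\mathcal I_k)\supseteq[-1,1]$. By Proposition 4(ii) we may take $\mathcal I_0=[T_0,T_0+16\varepsilon]$.

Given $\mathcal I_k$, continuity provides a subinterval $\mathcal I_{k+1}$ which $z_k$ maps exactly onto $\chi_k[\frac12,1]$. Since $\varphi(\pm\frac12)=-2$ and $\varphi(\pm1)=2$, (11) shows that $z_{k+1}(\mathcal I_{k+1})\supseteq[-1,1]$. Any $T\in\mathcal I_n$ has $z_k(T)\in\chi_k[\frac12,1]$ for all $k<n$.

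We check that the itinerary of this $T$ is $(\chi_k)$. Up to time $t_k$ we have $-\frac14\le\tau\le k+\frac18$, and at $t_{k+1}$ we have $\tau\ge k+\frac78$. Since $E_k=\rho\sin(\vartheta-\vartheta_k)$, the first zero of $E_k$ occurs in $[t_k,t_{k+1}]$, at $\tau=k+\frac14$.

At that time the coordinates are within $\frac1{20}$ of a point of $\Gamma(y(t_k))$ with $\tau<k+\frac13$. On this part of $\Gamma$ the function $\Psi$ vanishes, so $\zeta_1=z_k$ there. Hence $y_3$ has the sign $\chi_k$. ∎

## 5. The two SCLP problems

### 5.1. Construction

We replace the unit ball and the function $\tilde f$ by polyhedral approximations. High accuracy is needed only near the tube, so $O(n)$ directions suffice. The following is proved in the Appendix.

**Proposition 7.** *There is a set $\mathcal N=-\mathcal N$ of $M=O(n)$ unit vectors in $\mathbb R^4$, containing $e_1,\dots,e_4$, with these properties:*

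*(i) Every unit vector $z$ is within $\delta(\varepsilon+|z_\perp|)$ of $\mathcal N$.*

*(ii) If $\omega'v\le1+\beta/10$ for all $\omega\in\mathcal N$, then $|v|^2\le1+\beta+\delta|v_\perp|^2$.*

*(iii) Every $y$ in the tube can be written as $\sum x_\omega\omega$, with $x\ge0$ and $\sum x_\omega\tilde f(\omega)\le(1+\beta/2)\tilde f(y)$.*

Let $\mathbf 1$ be the vector of ones, and let $\mathbf i_\omega$ be the unit vector of $\mathbb R^M$ indexed by $\omega$. Table 1 lists the parameters. In it $\kappa_1>0$ is a small constant.

**Table 1.** Parameters of the two problems.

| | First problem | Second problem |
|---|---|---|
| $K,\ L$ | $4,\ M$ | $M,\ 0$ |
| $A$ | identity | columns $\omega\in\mathcal N$ |
| $\mathcal X$, norm | $\mathbb R^4$, Euclidean | $\mathbb R^M_+$, $\ell_1$ |
| $S$ | $1$ | $n^8$ |
| $h$ | $2\cdot\mathbf 1$ | $(\tilde f(\omega))_{\omega\in\mathcal N}$ |
| $\pi$ | $0$ | $-n^{-10}\mathbf 1$ |
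| $\alpha$ | $e_1-4\varepsilon e_3$ | $\mathbf i_{e_1}+4\varepsilon\mathbf i_{-e_3}+n^{-2}\mathbf 1$ |
| $\eta$ | $\kappa_1n^{-2}$ | $n^{-13}$ |

In both problems $J=K+1$, and
$$G=[\mathrm{Id}\ \ 0],\qquad a=2S\mathbf 1,\qquad c=(h,1),\qquad\gamma=(\pi,-2000).$$
Write $\dot\xi=a-Gu$, $v=-A\dot\xi$ and $w=\beta u_J$. The constraints $Hu\le b$ are

$$\omega'v+(1+\tfrac12\omega_3)\,w\le1,\qquad\omega\in\mathcal N,\tag{12}$$

and, in the second problem only,

$$\pm\dot\xi_i+w\le S,\qquad i=1,\dots,K.\tag{13}$$

In the first problem the columns of $F$ are the vectors $\omega\in\mathcal N$, and $d_\omega=h'\omega-\tilde f(\omega)$. In the second problem $A\mathbf 1=0$, since $\mathcal N$ is symmetric.

### 5.2. Verification of the construction

**Proposition 8.** *Every $\eta$-perturbation of either problem reduces to a problem (6) that satisfies Assumptions A, B, C.*

*Proof.* From now on the data are the perturbed data. The matrix $A$ is unchanged.

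*Reduction.* Let $\hat G,\hat c,\hat\gamma$ consist of the first $K$ columns or entries, and let $G_J$ be the last column of $G$. Each entry of $\hat G^{-1}$ is within $O(\eta)$ of that of the identity. Put
$$\xi(t)=\alpha+at-\int_0^tGu,\qquad h=(\hat G')^{-1}\hat c,\qquad\pi=(\hat G')^{-1}\hat\gamma,$$
$$\bar c=c_J-h'G_J,\qquad\bar\gamma=\gamma_J-\pi'G_J .$$
Then $c'u=h'(a-\dot\xi)+\bar cu_J$, and similarly for $\gamma'u$. After integration by parts, the objective of (1) equals a constant minus
$$\int_0^T(h'\xi-d'x)\,dt+\pi'\xi(T)-\int_0^T(\bar\gamma+(T-t)\bar c)\,u_J\,dt .$$
Minimizing over $x(t)$ at each time gives (6), with $\Lambda=\bar c/\beta$ and $T_0=-\bar\gamma/\bar c$. In the first problem
$$\ell(\xi)=\min\{h'\xi-d'x:\ Fx\le\xi,\ x\ge0\}.$$
In the second problem $\ell(\xi)=h'\xi$ on $\xi\ge0$.

The perturbation changes $\bar c$, $\bar\gamma$ and the entries of $h$ by $O(K\eta)$, and the entries of $\pi$ by $O(\eta)$.

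*Assumption B.* The first $K$ controls equal $\hat G^{-1}(a-\dot\xi-G_Jw/\beta)$. Substitute this into $Hu\le b$. We obtain (12) and (13), with two error terms in each row:

- an affine function of $\dot\xi$, of absolute value at most $\eta_1$ on the cube $|\dot\xi|_\infty\le2S$;
- a multiple of $w$, with coefficient of absolute value at most $\eta_1/\beta$.

Here $\eta_1=O(K^2S\eta)$. This is $O(\kappa_1n^{-2})$ in the first problem and $O(n^{-3})$ in the second. For small $\kappa_1$ and large $n$ we thus have $\eta_1\le\delta\beta/100$.

All coefficients of $w$ remain positive, so the rows remain valid when $w$ is lowered to zero. Within the cube, the rows then force $|\dot\xi|_\infty\le\frac32S$, by Proposition 7(ii) or by (13). They define a convex set that contains zero, so they force this bound everywhere.

Proposition 7(ii) gives the first inequality in B(i). Adding the rows for $e_3$ and $-e_3$ gives $w\le1+\delta$. The row for $e_3$ then gives the third inequality. It also follows that the first $K$ controls are at least $S/2-\delta$, so their sign constraints are redundant.

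The points in B(ii) satisfy the unperturbed rows with slack at least $\beta$, so they remain feasible. For B(iii) take $\xi^*=e_3/2$ in the first problem and $\xi^*=\mathbf i_{e_3}/2$ in the second. Then $v=-e_3/2$, and with $w=1-\delta$ every unperturbed row has slack at least $\delta/2$.

*Assumption C.* This is immediate from the estimates above. For the terminal cost in the second problem, note that $\|\xi(T)\|=O(n^9)$.

*Assumption A.* In the second problem $h_\omega=\tilde f(\omega)+O(K\eta)$. The claims follow from the sublinearity of $\tilde f$ and from Proposition 7(iii).

In the first problem $\ell(\xi)$ is the least cost of writing $\xi$ as a non-negative combination of the columns of $[\mathrm{Id}\ F]$. The column $e_i$ costs $h_i=2+O(\eta)$. The column $F_\omega=\omega+O(\eta)$ costs $h'F_\omega-d_\omega=\tilde f(\omega)+O(\eta)$. For small $\kappa_1$ each column costs at least $1-\beta$ times its value of $\tilde f$. Sublinearity gives $\ell\ge(1-\beta)\tilde f$.

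The dual of the LP that defines $\ell$ is feasible, as it admits $p=0$. By Proposition 7(i), every $p$ has $p'F_\omega\ge|p|/2$ for some $\omega$. So all dual feasible points have $|p|\le3$, and $\ell(\xi)\le3|\xi|$ on all of $\mathbb R^4$. Finally,
$$\ell(\omega)\le\ell(F_\omega)+\ell(\omega-F_\omega)\le\tilde f(\omega)+O(\eta).$$
Proposition 7(iii) now gives $\ell\le(1+\beta)\tilde f$ in the tube, for small $\kappa_1$. ∎

**Proposition 9.** *Every $\eta$-perturbation of either problem satisfies the feasibility assumption.*

*Proof.* The set $\{u\ge0:Hu\le b\}$ is non-empty and bounded. So $u^0$ exists, and the columns of $[-\mathrm{Id}\ H']$ span $\mathbb R^J$ positively. The second system in (5) is thus solvable for any $p^0$.

In the first problem $\ell$ is finite everywhere, so the columns of $[\mathrm{Id}\ F]$ span $\mathbb R^4$ positively. This solves the first system in (5), and shows that the LP for $p^0$ has a feasible dual. That LP admits $p=h$, so $p^0$ exists.

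In the second problem $\alpha>0$ and $p^0=0$. We must show that $\dot\xi\ge0$ at $u^0$. Up to a constant, $\gamma'u=-\pi'\dot\xi+\bar\gamma u_J$. Here $\bar\gamma<0$, and each $-\pi_i$ lies between $\frac12n^{-10}$ and $2n^{-10}$. The point $\dot\xi=(S-1)\mathbf 1$, $w=0$ is feasible, and every feasible point has $\dot\xi_i\le S+1$. At the optimum, therefore,
$$\sum_i|\pi_i|(S+1-\dot\xi_i)\le2\sum_i|\pi_i| .$$
Hence $\dot\xi_i\ge S+1-8M>0$. ∎

## 6. Bounding the number of iterations from below

**Proposition 10.** *Within a range whose base-sequence has $m$ intervals, the horizons in $[T_0,T_0+16\varepsilon]$ have at most $5mn$ different itineraries.*

*Proof.* The path $y_T$ is a polygon. Its vertices $y^0,\dots,y^m$ are affine in $T$, and its velocities $-v^1,\dots,-v^m$ do not depend on $T$. We have $E_k(y^0)<0$.

Let $i$ be the first index with $E_k(y^i)\ge0$. Then $E_k(v^i)\ne0$, and the first zero of $E_k$ is the point
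$$y^{i-1}-\frac{E_k(y^{i-1})}{E_k(v^i)}\,v^i .$$
For fixed $i$ and $k$ this point is affine in $T$. So the itinerary is determined by the signs of at most $2mn$ affine functions of $T$. These have at most $4mn+1$ sign patterns. ∎

*Proof of Theorems 1 and 2.* Consider an $\eta$-perturbation of either problem. Proposition 9 gives part (i).

A parametric solution gives optimal paths of (6) that are continuous in $(T,t)$. By Proposition 8 and Theorem 3 they have at least $2^n$ itineraries. By Proposition 10 the lengths of the base-sequences add up to at least $2^n/(5n)$.

In the first problem the $4+M$ columns of the Rates-LP that belong to states span a space of dimension four. A basis contains at most four of them, and hence omits at most five of the $5+M$ columns that belong to controls. There are therefore $O(n^9)$ bases. No sequence is longer than this, so the number of ranges is $\Omega(2^n/n^{10})$.

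Finally, dividing all the data by a common positive number changes neither the base-sequences nor the feasibility assumption. Divide by $2000$ in the first problem and by $3n^8$ in the second. All entries then lie in $[-1,1]$. The permitted perturbations become $\kappa_1n^{-2}/2000$ and $n^{-21}/3$. ∎

## 7. Implementation

Section 9 of [16] resolves degeneracy and multiple collisions by perturbing $a,b,c,d$. Our bounds apply to the resulting problems as long as the total perturbation stays within the stated radius. The same holds for rounding of the data.

Section 10 of [16] reports difficulty in choosing tolerances, and suggests that nearby boundary values may be joined by few pivots. Theorem 1 limits what can be guaranteed on either point. For every problem in the ball, all but an exponentially small fraction of the ranges are shorter than $2^{-n/2}$. Also, some two horizons at distance $2^{-n/2}$ are separated by $2^{n/2-O(\log n)}$ pivots. Both statements follow by counting, since the ranges have total length $2002$.

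For $K=4$ and $J=5$ the argument of [16, Proposition 7] gives the upper bound $2^{O(n^9)}$. So Theorem 1 leaves only the polynomial in the exponent undetermined. We make no claim about other parametric lines, or about algorithms that solve for a single horizon. Our matrices $H$ have entries of both signs, and the corresponding question for multiclass queueing networks is not settled here.

## Appendix: Completion of Proofs

*Proof of Proposition 1.* The argument is an elementary instance of controllability on groups of diffeomorphisms (compare [1]).

Call a continuous map of the plane *attainable* if it is a locally uniform limit of time-one maps of equations $d\zeta/d\tau=-\nabla_\zeta\psi$, with $\psi$ smooth and compactly supported in $(\frac13,\frac23)\times\mathbb R^2$. Locally uniform limits of attainable maps are attainable. So are compositions, by concatenating and rescaling time.

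The time-$r$ map of a complete autonomous gradient flow is attainable. To see this, cut off the potential outside a large disc, and multiply it by a bump function of $\tau$ with integral $r$. Quadratic potentials give all symmetric positive definite matrices. Their limits give all symmetric positive semidefinite matrices.

Let $Q_r$ be the time-$r$ map of the gradient field of $\zeta_2\varphi(\zeta_1)$. This field grows at most linearly, so it is complete. Locally uniformly,
$$Q_r(\zeta_1,0)=(\zeta_1,\ r\varphi(\zeta_1))+O(r^2).$$
As $r\to0$, the attainable maps $\operatorname{diag}(0,1/r)\circ Q_r\circ\operatorname{diag}(1,0)$ therefore tend to $\zeta\mapsto(0,\varphi(\zeta_1))$. Now project orthogonally onto the diagonal, project onto the first axis, and multiply by two. The result is $\zeta\mapsto(\varphi(\zeta_1),0)$, which is thus attainable. ∎

*Proof of Proposition 7.* (i) Let $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$. The unit vectors with $|z_\perp|\le2^j\varepsilon$ lie within $C2^j\varepsilon$ of a great circle of the three-dimensional sphere. So they have a $\delta2^{j-1}\varepsilon$-net of at most $C\delta^{-3}2^{-j}/\varepsilon$ points. Take the union of these nets, add $e_1,\dots,e_4$, and add all negatives. This set has $O(n)$ points and satisfies (i).

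(ii) We may assume $|v|>1$. Let $z=v/|v|$ and $X=\varepsilon^2+|z_\perp|^2$. By (i) some $\omega$ has $\omega'z\ge1-\delta^2X$. For small $\delta$,
$$|v|^2\le(1+\beta/10)^2(1-\delta^2X)^{-2}\le1+\tfrac14\beta+\tfrac12\delta X\le1+\beta+\delta|v_\perp|^2 .$$

(iii) We may assume $|y|=1$. Let $r=2\delta(R+1)\varepsilon$. A unit vector $z$ within $2r$ of $y$ has $|z_\perp|\le(2R+1)\varepsilon$. By (i) it is within $r$ of $\mathcal N$.

We claim that $y$ lies in the cone generated by the points of $\mathcal N$ within $3r$ of $y$. Otherwise some unit vector $p$ has $p'y>0$, and $p'\omega\le0$ for all these points. The unit vector $z$ in the direction of $y+2rp$ is within $2r$ of $y$, and $p'z\ge2r/(1+2r)>r$. A point $\omega\in\mathcal N$ within $r$ of $z$ then has $p'\omega>0$, a contradiction.

So $y=\sum x_\omega\omega$, with $x\ge0$ supported on these points. Taking the inner product with $y$ gives $\sum x_\omega\le2$. By Euler's identity, Taylor's theorem and Proposition 2,
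$$\sum x_\omega\tilde f(\omega)-\tilde f(y)=\sum x_\omega\big(\tilde f(\omega)-\tilde f(y)-\nabla\tilde f(y)'(\omega-y)\big)\le Cr^2\le C\delta\beta .$$
For small $\delta$ this is at most $\frac12\beta\tilde f(y)$. ∎
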